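# Sharp thresholds for the stopping test of log barrier methods on problems with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye proved a polynomial iteration bound for a log barrier method under nonconvex constraints. Their method stops when the gradient of the Lagrangian is small relative to $(1+\|y\|_1)^{1/2}$, where $y$ is the vector of multipliers. We determine which exponents $\theta$ can replace $1/2$. For running time, the square root is optimal: every $\theta<1/2$ gives a PLS-hard problem. This holds for well-scaled quadratic constraints, constant tolerances and a starting point well inside the feasible region. For derivative evaluations, the square root is not optimal: with Lipschitz $p$th derivatives the threshold is exactly $1/(p+1)$. With Lipschitz Hessians, a cube root is therefore attainable in $O(\mu^{-3/2})$ evaluations, but not in polynomial time unless PLS = FP.

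## 1 Introduction

We consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n} f(x)\quad\text{such that}\quad a(x)\ge 0,$$
where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. A point $x^{(0)}\in\mathcal X:=\{x:a(x)>0\}$ is given. Log barrier methods decrease
$$\psi_\mu(x):=f(x)-\mu\sum_{i=1}^m\log a_i(x).$$

Let $\mathcal L(x,y):=f(x)-y^Ta(x)$. For $\theta\in[0,1]$ and tolerances $\mu,\tau_l,\tau_c\in(0,1]$, we call $(x,y)$ a **$\theta$-stationary interior point** ($\theta$-SIP) if
$$a(x),y>0,\qquad |y_ia_i(x)-\mu|\le\frac{\tau_c\mu}{2}\ \ \forall i,\qquad \|\nabla_x\mathcal L(x,y)\|\le\tau_l\mu\,(1+\|y\|_1)^\theta.\tag{1}$$
Hinder and Ye [9] introduced this test with $\theta=1/2$. They showed that $O(\mu^{-7/4})$ trust-region subproblems suffice to pass it, without any constraint qualification.

The exponent is unusual, since scaled tests normally use $\theta=1$ and unscaled tests use $\theta=0$. A minimizer of $\psi_\mu$ satisfies (1) for every $\theta$. A smaller $\theta$ gives a stronger guarantee on degenerate problems, where the multipliers are large. So is the square root an artifact of the analysis?

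The answer depends on what is counted.

- **Time.** The test can be passed in polynomial time when $\theta\ge1/2$. It is PLS-hard for every $\theta<1/2$ (Proposition 1 and Theorem 2).
- **Evaluations.** With Lipschitz $p$th derivatives, polynomially many evaluations suffice when $\theta\ge1/(p+1)$. Exponentially many are needed below this value (Theorems 1 and 3).

Additional smoothness thus drives the first threshold nowhere and the second to zero.

Both lower bounds hold on instances where the Lipschitz constants, the initial multipliers and the initial barrier gap are all moderate. Large multipliers must therefore arise on the way to a solution. Our main construction is a *funnel*, in which the barrier pushes the point into an exponentially thin region and no point along the way passes the test.

**Outline.** The rest of this section gives definitions and discusses earlier work. Section 2 presents the algorithms. Section 3 builds the hard instances, and Section 4 proves the lower bounds. Section 5 compares our results with existing ones.

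### 1.1 Preliminaries

**Notation.** Unmarked norms are Euclidean, $t_+:=\max\{t,0\}$, and $\nabla a$ is the $m\times n$ Jacobian. Once a direction $\dot x$ is specified, $\dot g:=\nabla g(x)^T\dot x$. An *evaluation* returns the values and derivatives of $f$ and every $a_i$ at one point.

**Assumption 1.** The functions $f$ and $a_i$ have $L_p$-Lipschitz $p$th derivatives on $\mathbb R^n$, with $L_p>0$. Also, $\Delta:=\psi_\mu(x^{(0)})-\inf_{\mathcal X}\psi_\mu$ is finite.

This is slightly stronger than the Lipschitz assumption in [9], which is imposed only on $\mathcal X$. Our hard instances satisfy the stronger form.

**Definition 1.** An instance is **$Q$-tame** if:

- $f=0$, $m\le Q$, and every $\nabla a_i$ is $3$-Lipschitz;
- $\mathcal X$ lies in the unit ball, and $a_i\le1$ and $\|\nabla a_i\|\le1$ on $\mathcal X$;
- $a_i(x^{(0)})\ge1/Q$ for every $i$.

A $Q$-tame instance has $\Delta\le\mu Q\log Q$.

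The class PLS [12] consists of the search problems reducible to LocalOpt (see [6]). The input to LocalOpt is a pair of Boolean circuits $\mathsf S:\{0,1\}^d\to\{0,1\}^d$ and $\mathsf P:\{0,1\}^d\to\{0,\dots,N-1\}$, where $N=2^d$. The goal is a *local optimum*, meaning a string $\bar u$ with $\mathsf P(\mathsf S(\bar u))\le\mathsf P(\bar u)$.

### 1.2 Related work and motivation

Interior methods have polynomial bounds for nonconvex objectives under linear constraints [8, 16], and over convex sets with a self-concordant barrier [5]. For nonconvex constraints, evaluation bounds are known for scaled KKT tests [3, 4] and for unscaled tests that allow a certificate of local infeasibility [1]. These bounds do not charge for solving subproblems. Jiang et al. [11] do charge for them, and recover the unconstrained first-order rates under the linear independence constraint qualification. We know of no earlier study of how the exponent in (1) affects complexity.

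Finding stationary points to exponentially high accuracy is CLS-complete over boxes [6, 7] and PLS-complete without constraints [10]. Finding second-order points over polytopes is PLS-hard [13]. These results concern exponentially small tolerances, whereas ours are constant.

We borrow several ideas. Proposition 1 is a first-order version of the step in [9], which descends from affine scaling. Algorithm 1 applies regularized Taylor models, as in [1, 14], inside the barrier. Passing a solution between two registers is a standard device in PLS reductions [15]. Theorem 3 uses the hard function of Carmon et al. [2].

## 2 Algorithms at the thresholds

The method of [9] is analyzed in exact arithmetic. To compare with a hardness result, we first record that the square root is also attainable in the bit model.

**Proposition 1.** *Suppose Assumption 1 holds with $p=1$, and let $0<\tau\le\min\{\tau_c/2,\ \tau_l\sqrt{\mu/(2L_1)}\}$. Then a $\frac12$-SIP can be found by solving $O(1+\Delta/(\mu\tau^2))$ linear systems. If $f$ and the $a_i$ are rational quadratics and $\mathcal X$ lies in a given ball, the bit complexity is polynomial in the input length, $\Delta/\mu$ and $1/\tau$.*

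*Proof.* At $x\in\mathcal X$ put $S=\operatorname{diag}(a(x))$, $J=\nabla a(x)$, $\bar y=\mu S^{-1}\mathbf 1$ and $\beta=L_1(1+\|\bar y\|_1)$. Define
$$\mathcal B=\mu J^TS^{-2}J+\beta I,\qquad d_x=-\mathcal B^{-1}\nabla\psi_\mu(x),\qquad \nu^2=d_x^T\mathcal Bd_x/\mu.$$
The multipliers $y=\bar y-\mu S^{-2}Jd_x$ satisfy $\nabla_x\mathcal L(x,y)=-\beta d_x$ and $|y_ia_i(x)-\mu|\le\mu\nu$. If $\nu\le\tau$, then $\bar y\le2y$ and $\beta\|d_x\|\le\tau\sqrt{\mu\beta}$, so $(x,y)$ is a $\frac12$-SIP.

Otherwise choose $\alpha$ with $h:=\alpha\nu\in[\tau/8,\tau/4]$. Then $a_i(x+\alpha d_x)\ge(1+t_i)a_i(x)$, where
$$t_i=\frac{\alpha(Jd_x)_i-L_1\alpha^2\|d_x\|^2/2}{a_i(x)},\qquad \|t\|\le h+\frac{h^2}{2}\le\frac{17h}{16}.$$
Since $-\log(1+t_i)\le-t_i+t_i^2$,
$$\psi_\mu(x+\alpha d_x)-\psi_\mu(x)\le-\mu h\nu+\tfrac12\mu h^2+\mu\|t\|^2\le\mu(2h^2-h\tau)\le-\tfrac3{32}\mu\tau^2.$$
This gives the iteration bound.

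Each step shrinks the slacks by at most a constant factor, so they remain at least $2^{-\mathrm{poly}}$. Rounding each iterate to polynomially many bits therefore changes $\psi_\mu$ by less than $\mu\tau^2/32$. ∎

To go below $1/2$ we keep the constraint models inside the logarithms. Let $T_g$ be the $p$th order Taylor polynomial of $g$ at $x$, and set
$$e(d_x):=\frac{L_p\|d_x\|^{p+1}}{(p+1)!},\qquad \underline a_i:=T_{a_i}-2e.$$

**Algorithm 1.** Starting from $x^{(0)}$, repeat:

1. Minimize $\mathcal M:=T_f+2e-\mu\sum_i\log\underline a_i$ over $\{d_x:\underline a(d_x)>0\}$.
2. Set $x^+=x+d_x$ and $y_i=\mu/\underline a_i(d_x)$.
3. Return $(x^+,y)$ if it is a $\frac1{p+1}$-SIP. Otherwise set $x\leftarrow x^+$.

The minimizer exists because the domain is bounded, contains $0$, and $\mathcal M\to\infty$ at its boundary.

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a $\frac1{p+1}$-SIP after*
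$$O\Big(1+\Delta\Big(L_p^{1/p}(\tau_l\mu)^{-(p+1)/p}+\frac1{\tau_c\mu}\Big)\Big)$$
*evaluations.*

*Proof.* Write $Y=\|y\|_1$, $e=e(d_x)$ and $\Gamma=\psi_\mu(x)-\psi_\mu(x^+)$. Taylor's theorem gives $f(x^+)\le T_f(d_x)+e$ and $a_i(x^+)-\underline a_i(d_x)\in[e,3e]$. Since $\mathcal M(d_x)\le\mathcal M(0)=\psi_\mu(x)$,
$$\Gamma\ge e+\mu\sum_i\log(1+y_ie/\mu)\ge e+\mu\log(1+Ye/\mu).$$

Suppose $\Gamma\le\tau_c\mu/12$. Then $Ye\le\mu$, so $(1+Y)e\le2\Gamma$. Consequently
$$0\le y_ia_i(x^+)-\mu\le6\Gamma\le\tau_c\mu/2.$$
By $\nabla\mathcal M(d_x)=0$ and Taylor's theorem for the gradients,
$$\|\nabla_x\mathcal L(x^+,y)\|\le3(1+Y)\frac{L_p\|d_x\|^p}{p!}\le17\big(L_p(1+Y)\big)^{1/(p+1)}\Gamma^{p/(p+1)}.$$
So every iteration that does not terminate has $\Gamma>\min\{\tau_c\mu/12,\ L_p^{-1/p}(\tau_l\mu/17)^{(p+1)/p}\}$. ∎

## 3 Lemmas on valleys and funnels

Both lower bounds start from a system whose constraints can all be improved at once, except at points that are hard to find.

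**Definition 2.** Functions $A_1,\dots,A_M$ and a set $\mathcal Z$ form a **$K$-valley** if:

- **(V1)** $A_i(0)\ge2$, $\|\nabla A_i(0)\|\le K$, and $\nabla A_i$ is $K$-Lipschitz.
- **(V2)** If $A(X)\ge0$, then $\|X\|\le K$ and every $A_i(X)\le K$.
- **(V3)** If $A(X)\ge0$ and $X\notin\mathcal Z$, some direction with $\|\dot X\|\le K$ has $\dot A_i\ge1$ for every $i$.

Sections 3.1 and 3.2 turn LocalOpt into a quadratic valley with exponentially large $K$. Section 3.3 turns any valley into a tame instance.

### 3.1 Local search as descent around a circle

Let $\chi(t)=2t_+^2-4(t-\frac12)_+^2+2(t-1)_+^2$. This $C^1$ function is $0$ for $t\le0$ and $1$ for $t\ge1$, and $\chi'(t)=4\min\{t,1-t\}_+$.

Write $\mathsf S$ and $\mathsf P$ with NAND gates, replace each gate by $1-tt'$, and feed $\chi(2u_j-\frac12)$ to the $j$th input. This gives $C^1$ maps $\hat S:\mathbb R^d\to[0,1]^d$ and $\hat P:\mathbb R^d\to[0,N]$.

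Let $\bar u$ be the rounding of $u$ to $\{0,1\}^d$, and call $u$ *clean* if $\|u-\bar u\|_\infty<1/4$. Near a clean point, $\hat S\equiv\mathsf S(\bar u)$ and $\hat P\equiv\mathsf P(\bar u)$. Put
$$D(u)=\sum_ju_j^2(1-u_j)^2,\qquad W(u)=(\|u\|^2-d)_+^2,\qquad\kappa(t)=\chi(\tfrac12+\tfrac59t).$$
If $D(u)<9/256$, then $u$ is clean. We have $\kappa(t)+\kappa(-t)=1$ and $\kappa(t)=0$ for $t\le-0.9$. The derivative $\kappa'$ is even and nonnegative, and is at least $0.12$ on $[-0.8,0.8]$.

The variable $\xi=(\zeta,u,v)$ consists of a clock $\zeta\in\mathbb R^2$ and two registers $u,v\in\mathbb R^d$. As the clock turns, each register in turn is overwritten by the successor of the other. Define
$$\begin{aligned}G={}&(\|\zeta\|^2-1)^2+W(u)+W(v)+\big(\zeta_2^2+(\zeta_1)_+^2\big)D(u)+\big(\zeta_2^2+(-\zeta_1)_+^2\big)D(v)\\&+(\zeta_2)_+^2\|v-\hat S(u)\|^2+(-\zeta_2)_+^2\|u-\hat S(v)\|^2,\\H={}&-32\big(\kappa(\zeta_1)\hat P(u)+\kappa(-\zeta_1)\hat P(v)\big)-\zeta_1\zeta_2,\end{aligned}$$
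and set $\Phi=10^6NG+H$ and $F=\frac54+\Phi/(132N)$.

**Lemma 1.** *We have $F\ge1$ everywhere and $F\le5/4$ at $\xi^{(0)}=((1,0),0,0)$. If $F(\xi)\le9/4$, then $\|\xi\|^2\le4d$. If moreover neither $\bar u$ nor $\bar v$ is a local optimum, then $\|\nabla F(\xi)\|\ge\varepsilon_F:=10^{-15}N^{-2}d^{-5}$.*

*Proof.* Since $\|\zeta\|^2\le2+G$, we have $\Phi\ge(10^6N-\frac12)G-33N$. This gives $F\ge1$. At $\xi^{(0)}$ we have $G=0$ and $H\le0$.

If $F\le9/4$, then $G\le1/5000$. Hence $\|\zeta\|^2\in[0.98,1.02]$ and $\|u\|^2,\|v\|^2\le d+0.02$, which bounds $\|\xi\|$.

The map $(\zeta,u,v)\mapsto(-\zeta,v,u)$ preserves $F$, so assume $\zeta_2\ge0$. Let dots refer to the rotation $\dot\zeta=(-\zeta_2,\zeta_1)$, $\dot u=\dot v=0$. Then
$$\dot H=-32\zeta_2\kappa'(\zeta_1)\big(\hat P(v)-\hat P(u)\big)-(\zeta_1^2-\zeta_2^2).$$
If $|\zeta_1|\le0.9$, then $\zeta_2^2\ge0.17$. The bound on $G$ then makes both registers clean with $\bar v=\mathsf S(\bar u)$, so $\hat P(v)-\hat P(u)\ge1$. If $|\zeta_1|>0.9$, then $\kappa'(\zeta_1)=0$.

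For $|\zeta_1|\ge0.8$ we have $\zeta_1^2-\zeta_2^2\ge0.26$. For $|\zeta_1|<0.8$ we have $32\zeta_2\kappa'(\zeta_1)\ge2$. In all cases, $\dot H\le-1/4$.

If $\zeta_1\le0$, then $\dot G=2\zeta_1\zeta_2(D(u)+\|v-\hat S(u)\|^2)\le0$, and so $\dot\Phi\le-1/4$.

If $\zeta_1>0$, then $D(u)$ has weight $\|\zeta\|^2$ in $G$, so $u$ is clean. Put $v^*=\mathsf S(\bar u)$, $t=\|v-v^*\|$ and $E=D(v)+t^2$. Then $\dot G=2\zeta_1\zeta_2E$. If $\zeta_2E\le1/(17\cdot10^6N)$, then $\dot\Phi\le-1/8$.

In the remaining case we use the $v$-gradient. Here $\nabla_vH=0$, because either $\kappa(-\zeta_1)=0$ or $v$ is clean. The function $W$ is convex and minimized at $v^*$. Also $(v-v^*)^T\nabla D(v)\ge-t^2/4$, because $2(1-r)(1-2r)\ge-1/4$ for all real $r$. Therefore $\|\nabla_v\Phi\|\ge10^6N\zeta_2^2t$.

From $\|v\|^2\le2d$ we get $E\le7dt^2$ and $t\le3d$. Hence
$$\|\nabla_v\Phi\|\ge10^6N\frac{(\zeta_2t^2)^2}{t^3}\ge\frac{10^6N}{(119\cdot10^6Nd)^2\,27d^3}\ge\frac{10^{-12}}{Nd^5}.$$
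Dividing by $132N$ gives the claim in every case. ∎

### 3.2 From circuits to quadratic constraints

We now write each gate of $F$ as a quadratic equation, and enforce each equation by two inequalities that loosen as $F$ decreases.

**Lemma 2.** *From a LocalOpt instance one can compute in polynomial time a $K$-valley of rational quadratics, with $\log K$ polynomial, such that every point of $\mathcal Z$ yields a local optimum in polynomial time.*

*Proof.* Since $t_+^2=(t^2+t|t|)/2$, the function $F$ is computed by a polynomial-size sequence of gates $F_1,\dots,F_\ell=F$. Each gate is an input, a constant, a sum, a product, or the map $t\mapsto t|t|$.

On $\{\|\xi\|^2\le9d\}$ all gate values are at most $2^{\mathrm{poly}}$, because the simulated Boolean gates stay in $[0,1]$. By the chain rule, the values and gradient norms are bounded by some computable $\Lambda=2^{\mathrm{poly}}\ge1$. Put $\eta=\frac12\varepsilon_F(10\Lambda)^{-\ell}$.

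Introduce a variable $X_j$ for each gate, the inputs being the coordinates of $\xi$. Introduce also a variable $\xi_0$, and variables $\alpha_j,\beta_j$ for each gate of the last type. Form the following quadratic *residuals*:

- $\xi_0^2+\|\xi\|^2-8d$;
- $X_j$ minus the constant, sum or product that defines it;
- $X_j-X_i\alpha_j$, $\ \alpha_j^2-X_i^2-\eta^2$ and $\beta_j^2-\alpha_j$, when $F_j=F_i|F_i|$.

For each residual $R$, the valley has the two constraints
$$A_R^\pm=4-X_\ell^2\pm16\eta^{-2}R.$$
Let $\mathcal Z$ be the set of points at which $\bar u$ or $\bar v$ is a local optimum.

*Accuracy.* Suppose every residual has $|R|\le\eta^2/4$. Then $\|\xi\|^2\le9d$. At a gate of the last type, $|\alpha_j|\ge\sqrt3\eta/2$ and $\alpha_j\ge-\eta^2/4$. Thus $\alpha_j>0$, and
$$|X_i|\le\alpha_j\le|X_i|+2\eta,\qquad\beta_j^2\ge\eta/2.$$
Given a unit vector $\dot\xi$, the equations $\dot R=0$ for the gate residuals determine every $\dot X_j,\dot\alpha_j,\dot\beta_j$. At a gate of the last type,
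$$\dot X_j=(\alpha_j+X_i^2/\alpha_j)\dot X_i,\qquad0\le\alpha_j+X_i^2/\alpha_j-2|X_i|\le2\eta.$$

We claim that
$$|X_j-F_j(\xi)|,\ |\dot X_j-\dot F_j(\xi)|\le(10\Lambda)^j\eta.\tag{2}$$
Suppose the earlier errors are at most $\varepsilon\in[\eta,1]$, so the earlier $|X_i|$ and $|\dot X_i|$ are at most $2\Lambda$. A constant, sum or product then has errors at most $6\Lambda\varepsilon$. A gate of the last type has value error at most $3\Lambda\varepsilon+5\Lambda\eta$ and derivative error at most $6\Lambda\varepsilon+4\Lambda\eta$. This proves (2) by induction.

*The valley conditions.* If $A\ge0$, then $|X_\ell|\le2$, $A\le8$ and $|R|\le\eta^2/4$. So all variables are at most $2^{\mathrm{poly}}$, which is (V2). By (2) and Lemma 1 we have $X_\ell\ge3/4$, $F(\xi)\le9/4$ and $\xi_0^2\ge1$.

Outside $\mathcal Z$, take $\dot\xi=-\nabla F/\|\nabla F\|$ and solve $\dot R=0$ for all residuals, including the first. Then $\dot X_\ell\le-\varepsilon_F/2$. Rescale so that $\dot X_\ell=-1$. The direction has norm at most $2^{\mathrm{poly}}$, and $\dot A_R^\pm=2X_\ell\ge1$. This is (V3).

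Finally, start from $\xi^{(0)}$ and choose rational values gate by gate, and for $\xi_0$, with every $|R|\le\eta^2/100$. By (2), this point has $A\ge4-1.35^2-0.16>2$. Translating it to the origin gives (V1). ∎

### 3.3 The funnel

We shrink the valley to a tiny scale $\sigma$ and relax its constraints by $s^2$, where $s$ is a new variable. While $s$ is large, the valley variables are confined to a ball on which the relaxed constraints are slack.

On its own, the barrier would increase $s$. To reverse this we add variables $b_j$, each bounded above by a function $B_j(s)$ that *grows* as $s$ decreases through the $j$th of $k$ intervals. Repeating the constraint $b_j\ge0$ often enough makes this growth pay for the decrease of $s$. Each interval multiplies $\log(1/s)$ by a constant and needs only a constant factor more copies than the next. The last variable $b_k$ also opens the confining ball.

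**Parameters.** Fix an integer $p\ge1$ and a rational $0\le\theta<1/(p+1)$. Define $\gamma>0$ by $\theta+2\gamma=1/(p+1)$. Choose an integer $q$ with
$$q-3\ge(\theta+\gamma)\big((q+1)(p+1)+4\big).$$
Take a $K$-valley in which $K\ge2^M$ is a power of four. "Polylogarithmic" means bounded by a power of $\log K$ depending only on $p$ and $\theta$. We take $K$ large enough to exceed each of the finitely many such quantities below. Set
$$\sigma=K^{-q},\qquad\delta=(\sigma/K)^{p+1},\qquad\hat s=\sqrt\delta/K^2.$$

Given a power of two $s_0\in(\hat s,2^{-2/\gamma}]$, let $s_j$ be the least power of two that is at least $\max\{s_{j-1}^{1+\gamma},\hat s\}$. Stop at $s_{k-1}=\hat s$. Then $k=O(\log\log K)$, whatever $s_0$ is. For $j=1,\dots,k$ put
$$c_j=16s_{j-1}^2,\qquad w_j=1000(M+k+3)\,50^{k-j}.$$
Put also $w=w_1$ and $s_k=c_k/(\sigma K^3)$. Then $w$ is polylogarithmic, and
$$c_k\le s_k\le\hat s/2,\qquad\sigma K^3\le c_k^{\theta+\gamma}.\tag{3}$$
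The bounds on $k$ and $w$ do not involve $s_0$. So we can choose $s_0$, with $1/s_0$ polylogarithmic, such that
$$(17s_0^2)^\gamma<\frac{\varepsilon_0}{40k},\qquad\text{where }\varepsilon_0:=10^{-5}/w.\tag{4}$$

**Constraints.** The variables are $x=(s,b_1,\dots,b_k,z)$ and the objective is $f=0$. With $\rho:=s+\hat s+b_k$, the constraint functions are
$$\begin{aligned}&s,\qquad s_0-s,\qquad b_j\ \ (w_j\text{ copies}),\qquad g_j:=(s+s_j)(s-b_j)+c_j,\\&\pi:=10^{-4}\rho^2-\|z\|^2,\qquad h_i:=s^2-\delta+\delta A_i(z/\sigma).\end{aligned}\tag{5}$$
The starting point is $s=s_0/2$, $b_j=s_0/4$, $z=0$.

**Lemma 3.** *The instance (5) is $Q$-tame with $Q$ polylogarithmic. For any $\mu,\tau_l,\tau_c\in(0,1]$, every $\theta$-SIP has $z/\sigma\in\mathcal Z$.*

*Proof.* Define
$$B_j=s+\frac{c_j}{s+s_j},\qquad\omega=s^2+c_k.$$
Then $g_j=(s+s_j)(B_j-b_j)$, so $0<b_j<B_j$ on $\mathcal X$. Also $\omega\le17s_0^2$.

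*Step 1: tameness.* The number of constraints is polylogarithmic, and all starting slacks are at least $10^{-5}s_0^2$. We have $B_j\le17s_0^{1-\gamma}$ for $j<k$ and $B_k\le s_0+\sigma K^3$. By (4), $\|x\|\le1/10$ on $\mathcal X$.

The function $\delta A_i(z/\sigma)$ is at most $\delta K$ at $z=0$. Its gradient is $1$-Lipschitz and has norm at most $\sqrt\delta+\|z\|$. The remaining conditions of Definition 1 follow by inspection of (5).

*Step 2: what we need.* Suppose $(x,\mu y)$ is a $\theta$-SIP with $z/\sigma\notin\mathcal Z$, and put $Y=\|y\|_1$. Then $y_ia_i\in[\frac12,\frac32]$ and $\|\nabla a^Ty\|\le(1+Y)^\theta$. We will construct a direction $\dot x$ and rates $r_i$ with
$$\dot a_i\ge\varepsilon_0\omega+r_ia_i\ \ \forall i,\qquad\sum_iy_ia_ir_i\ge1,\qquad\|\dot x\|\le40k\,\omega^{\theta+\gamma}.\tag{6}$$
These imply
$$y^T\nabla a\,\dot x\ge\varepsilon_0(1+\omega Y)\ge\varepsilon_0\omega^\theta(1+Y)^\theta.$$
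By (4) it follows that $\|\nabla a^Ty\|>(1+Y)^\theta$, a contradiction.

*Step 3: moving $s$ and $b$.* Let $\dot s=-s$ if $s\ge s_k$, and $\dot s=s_k$ otherwise. Since $\omega\le2\max\{s,s_k\}$, the constraints $s$ and $s_0-s$ satisfy the first part of (6) with rate $-2$.

We have $\dot B_j=\dot s\,(1-c_j/(s+s_j)^2)$, which gives three facts.

- Always $|\dot B_j|\le B_j$.
- If $s_k\le s\le s_j$, then $\dot B_j\ge0$.
- If $s_j\le s\le s_{j-1}$, then $t:=c_j/(s+s_j)\ge8s$. So $\dot B_j\ge t/2-s\ge B_j/3$.

Set
$$\dot b_j=\frac{\dot B_j}{B_j}b_j+\nu_j\Big(1-\frac{2b_j}{B_j}\Big),\qquad\nu_j:=\frac{\omega}{w(s+s_j)}.$$
Here $\omega/w\le\nu_j\le B_j/w$. The same formula for the derivative holds with $B_j-b_j$ in place of $b_j$. Therefore
$$\dot b_j\ge\nu_j+\Big(\frac{\dot B_j}{B_j}-\frac2w\Big)b_j,\qquad\dot g_j\ge\frac\omega w-3g_j.\tag{7}$$
In particular, $\dot b_j\ge\nu_j-2b_j$.

*Step 4: moving $z$.* There are two cases.

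**Case A: $s\ge\hat s$ or $B_k\le\sigma/K$.** Here $s\ge s_k$, because $s<s_k$ forces $B_k\ge\sigma K^3/2$.

If $s\ge\hat s$, then $\rho\le19s$ and so $\|z\|\le s/4$. Otherwise $\rho\le2B_k$, and so $\|z\|\le B_k/50\le\sigma/(4K)$. With $X=z/\sigma$, either alternative gives
$$\delta K(\|X\|+\|X\|^2)\le(s^2+\delta)/2.$$
By (V1), the left side bounds both $\delta|A_i(X)-A_i(0)|$ and $\delta|\nabla A_i(X)^TX|$. Hence $h_i\ge(s^2+\delta)/2\ge\omega/2$.

Take $\dot z=-3z$. Then $\dot h_i\ge-7h_i\ge\omega/2-8h_i$. Since $\dot\rho\ge-2\rho$ and $\rho^2\ge\omega/16$,
$$\dot\pi\ge-4\cdot10^{-4}\rho^2+6\|z\|^2=2\cdot10^{-4}\rho^2-6\pi\ge10^{-5}\omega-6\pi.$$

**Case B: $s<\hat s$ and $B_k>\sigma/K$.** Here $B_k\ge K^2\hat s$ and $\nu_k\ge B_k/(2w)$. Since $s^2\le\delta$, feasibility gives $A(z/\sigma)>0$. Take the direction $\dot X$ of (V3) and set
$$\dot z=\frac{B_k}{1000wK}\dot X,\qquad\lambda:=\frac{B_k}{1000wK\sigma}\ge\frac1{1000wK^2}.$$
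Then $\dot h_i\ge\lambda\delta-2\hat s^2$. We also have $\omega+2\hat s^2\le19\delta/K^4\le\lambda\delta/2$, and $h_i\le\delta K$ by (V2). Thus
$$\dot h_i\ge\omega+\frac{\lambda}{2K}h_i.\tag{8}$$

For the confining ball, $\|z\|\le\rho/100$ gives
$$\dot\pi\ge2\cdot10^{-4}\rho\Big(\dot s+\dot b_k-\frac{B_k}{10w}\Big).$$
Suppose $s\ge s_k$ or $b_k\le B_k/(20w)$. Then (7) gives $\dot b_k\ge0.4B_k/w$, while $\dot s\ge-\hat s\ge-0.1B_k/w$. So $\dot\pi\ge4\cdot10^{-5}K^2\hat s^2/w\ge\omega$.

Otherwise $s<s_k$ and $b_k>B_k/(20w)\ge\sigma K^3/(40w)$. By (V2), $\|z\|\le\sigma K\le\rho/200$, so $\pi\ge\frac12 10^{-4}\rho^2\ge\varepsilon_0\omega$. Then
$$\dot\pi\ge-8\cdot10^{-4}\rho^2\ge\varepsilon_0\omega-17\pi.$$

The first part of (6) now holds in both cases, with every $r_i\ge-20$.

*Step 5: summing the rates.* Suppose $s_j\le s\le s_{j-1}$ for some $j\le k$. By (7), the copies of $b_l$ have rate at least $1/4$ if $l=j$, at least $-2/w$ if $l<j$, and at least $-2$ if $l>j$. There are $M+k+3$ other constraints. Hence
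$$\sum_iy_ia_ir_i\ge\frac{w_j}8-\frac32\Big(4+\frac{2w_j}{49}+20(M+k+3)\Big)\ge1.$$
If instead $s<s_k$, we are in Case B with $B_k\ge\sigma K^3/2$. By (8), the rate of $h_1$ is at least $K/(4000w)$. The sum is then at least $K/(8000w)-30m\ge1$.

*Step 6: the length of the direction.* We have $|\dot s|\le s+\hat s\le\sqrt{2\omega}$. For $j<k$, we have $c_j\le16s_j^{2-2\gamma}$ and $s_j\ge\hat s$. So
$$|\dot B_j|\le16(s+\hat s)^{1-2\gamma}\le23\,\omega^{\theta+\gamma}.$$
Each of $|\dot B_k|$, $\nu_j$ and $\|\dot z\|$ is at most $B_k$. By (3), $B_k\le s+\sigma K^3\le2\omega^{\theta+\gamma}$. Since $|\dot b_j|\le|\dot B_j|+\nu_j$, adding these bounds gives the last part of (6). ∎

## 4 Lower bounds below the thresholds

Our main result combines the quadratic valley with the funnel for $p=1$.

**Theorem 2.** *Fix $\theta<1/2$ and any $\mu,\tau_l,\tau_c\in(0,1]$. Finding a $\theta$-SIP is PLS-hard for $Q$-tame instances with rational quadratic constraints, where $Q$ is bounded by a polynomial in the input length.*

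*Proof.* Increasing $\theta$ weakens the test, so we may assume $\theta$ is rational. Apply Lemma 2. Enlarge $K$ to a sufficiently large power of four with $K\ge2^M$, which keeps $\log K$ polynomial.

Apply Lemma 3 with $p=1$. The constraints (5) are quadratic, polynomially many, and computable in polynomial time. Any $\theta$-SIP gives a point $z/\sigma\in\mathcal Z$, and hence a local optimum. ∎

Proposition 1 solves the same instances in polynomial time when $\theta=1/2$. The threshold for time is therefore exactly $1/2$, unless PLS = FP.

For evaluations we use the following result of Carmon et al. [2, Section 5].

> There are constants $\ell_1,\ell_2,\dots$ such that, for every $T$, there are a dimension and a distribution over $C^\infty$ functions $\varphi$ with these properties. Each $\varphi$ has $\ell_j$-Lipschitz $j$th derivatives for all $j\ge1$, and $\varphi(0)-\inf\varphi\le12T$. For any randomized algorithm that receives all derivatives at its query points, with probability at least $1/2$ its first $T$ queries all have $\|\nabla\varphi\|>1/2$.

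**Theorem 3.** *Fix $p\ge1$, $\theta<1/(p+1)$ and any $\mu,\tau_l,\tau_c\in(0,1]$. There is a constant $C$ such that the following holds for all large $T$. For every randomized algorithm making at most $T-2$ evaluations, there is a $(\log T)^C$-tame $C^\infty$ instance with $L_1,\dots,L_p\le3$ on which it fails to output a $\theta$-SIP with probability at least $1/2$. The dimension depends on $T$.*

*Proof.* Again assume $\theta$ is rational. Take $M=1$ and
$$A(X)=2+\varphi(0)-\varphi(X)-\frac{\|X\|^2}{10^4T},\qquad\mathcal Z=\{X:\|\nabla\varphi(X)\|\le1/2\}.$$
Let $K\in[400T,1600T]$ be a power of four.

Condition (V1) holds for large $T$, since $\|\nabla\varphi(0)\|^2\le24\ell_1T$. If $A(X)\ge0$, then $A(X)\le14T$ and $\|X\|\le375T$, which gives (V2). If also $X\notin\mathcal Z$, then $\|\nabla A(X)\|\ge1/4$. So $\dot X=\nabla A/\|\nabla A\|^2$ gives (V3).

Apply Lemma 3. The only non-quadratic constraint is $h_1$. For $2\le j\le p$, its $j$th derivative has Lipschitz constant at most $\delta\ell_j/\sigma^{j+1}\le1$.

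The funnel parameters do not depend on $\varphi$. After one query at $0$, each evaluation can be simulated by one query to $\varphi$, and we make a last query at the output $z/\sigma$. With probability at least $1/2$ this point is outside $\mathcal Z$. Averaging over $\varphi$ yields a single hard instance. ∎

**Remark 1 (centrality matters).** Suppose we require only $y_ia_i\le2\mu$, and that $\|\nabla f\|\le1$. Then every fixed $\theta>0$ is attainable in polynomial time. To see this, let $\epsilon=\tau_l\mu$ and $Y_*=(2/\epsilon)^{1/\theta}$. Compute a $\frac12$-SIP with $\tau_l$ divided by $\sqrt{1+Y_*}$. If $\|y\|_1\le Y_*$, its residual is at most $\epsilon$. Otherwise scale $y$ down to norm $Y_*$, after which the residual is at most $2=\epsilon Y_*^\theta$. So the thresholds are a feature of the two-sided condition in (1), which is what ties the multipliers to the barrier.

**Remark 2 (the constant $L_1$).** The bound of [9] is polynomial in $L_1$, and this cannot be made polylogarithmic in running time unless PLS = FP. In Lemma 2, use $X_\ell$ as the objective and rescale all other variables by $1/K$. The direction in (V3) then has norm at most $\sqrt2$. At every feasible point outside $\mathcal Z$,
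$$\|t\nabla f-\nabla a^T\lambda\|\ge1/\sqrt2\quad\text{whenever }(t,\lambda)\ge0\text{ and }t+\|\lambda\|_1=1.$$
Finding a $\frac12$-approximate Fritz John point in the sense of [9] is thus PLS-hard, although $\Delta=O(m)$ and the Hessians are constant. For the same reason, Ye's approximation scheme for KKT points of quadratic programs [16] does not extend to quadratic constraints.

## 5 Comparison with existing results

Table 1 summarizes the case of Lipschitz first and second derivatives, which is the setting of [9]. Only its first row was previously known.

| exponent | evaluations | time, for quadratic data |
|---|---|---|
| $\theta\ge1/2$ | polynomial [9] | polynomial ([9], Proposition 1) |
| $1/3\le\theta<1/2$ | $O(\mu^{-3/2})$ (Theorem 1) | PLS-hard (Theorem 2) |
| $0\le\theta<1/3$ | $\exp(Q^{\Omega(1)})$ needed (Theorem 3) | PLS-hard (Theorem 2) |

*Table 1. The cost of finding a $\theta$-SIP. The lower bounds hold on $Q$-tame instances.*

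The rate $\mu^{-3/2}$ is already known for scaled tests [4]. What is new in Theorem 1 is the power of the multipliers, which Theorem 3 shows to be the smallest possible.

The hardness results of [6, 7, 10, 13] need an exponentially large ratio between the scale of the problem and the tolerance. In Theorem 2, every quantity in the iteration bound of [9] is polynomial, and only the exponent in the test changes. The results of [11] do not conflict with ours, since their constants depend on a constraint qualification that (1) does not assume.

Hinder and Ye prefer their method to evaluation-efficient alternatives partly because its subproblems are tractable. The middle row of Table 1 shows that this distinction is real for the test (1). In that range, polynomially many evaluations contain enough information to pass the test, yet no algorithm can pass it in polynomial time unless PLS = FP.
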